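# Lévy distributions of covariances in sparse linear neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of pairwise covariances is used to infer how close a neuronal network is to instability. We ask what the full distribution is when the network is sparse. We consider subcritical linear Erdős–Rényi networks of $N$ neurons, with fixed mean degree $K>1$ and independent weights $J$ satisfying $|J|\le J_*<1$. Let $\alpha\in(0,2)$ solve $K\,\mathbb E|J|^\alpha=1$, and assume $\alpha\ne1$. If $\log|J|$ is non-arithmetic, we prove that the histogram of covariances in a single network, in units of $(\log N/N)^{1/\alpha}$, converges to an explicit scale mixture of $\alpha$-stable laws. Identical weights give a semistable analogue along subsequences. The index approaches the Gaussian value 2 at the critical point. The variance is carried by rare pairs. A growing sample of $o(\sqrt N)$ neurons therefore makes the variance-based estimate of the spectral radius tend to zero, whereas $N^{1/2+\epsilon}$ neurons make a corrected estimate consistent.

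&nbsp;

Two neurons in a recurrent network share input, both directly and through long chains of synapses. Inhibitory feedback keeps the resulting covariances small on average [1,2], but individual pairs differ widely. Dahmen, Diesmann, and Helias [3,4] traced this spread to the disorder of the connections. They found a variance of order $1/N$ that diverges as the spectral radius $R$ approaches one, and they inverted this relation to estimate $R$ from recordings.

The theory has since been extended to heterogeneous connectivity [5], to the eigenvalues of the covariance matrix [6], and to nonlinear units [7]. It rests on synapses that are individually weak. In particular, Ref. [3] replaces its Erdős–Rényi network by a Gaussian one with the same two cumulants. This leaves a question about the histogram itself. If the mean number of inputs per neuron stays bounded, what is the distribution of covariances, and does its variance still describe a typical pair?

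Several earlier ideas bear on this question. Covariances can be expanded in pairs of paths with a common source [8], called treks in statistics [9]. Barzel and Barabási [10] argued that branching and attenuation together produce power-law distributions of network responses. The closest rigorous results concern first-passage percolation, where the shortest paths between two vertices of a sparse random graph converge to a Poisson process with random intensity [11,12]. The equation for $\alpha$ and the martingale used below appear there, and in the theory of mixtures of stable laws on trees [13]. These results do not determine a covariance, which is a signed sum over all walks in a graph with cycles. For $\alpha>1$, the expected absolute contribution of treks even grows exponentially with their length.

We here obtain the limiting distribution, to our knowledge for the first time. Under the assumptions stated in the abstract, a typical covariance has size $(\log N/N)^{1/\alpha}$, far below the standard deviation $N^{-1/2}$. The tails become lighter as the network approaches criticality. We then determine how many neurons must be recorded for the variance to become observable.

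In linear response, the integral covariances are [3,8]

$$
c=D\,(I-W)^{-1}(I-W^{\mathrm T})^{-1}. \tag{1}
$$

We set the noise strength to $D=1$. The entries of $W$, including the diagonal, are independent. Each is zero with probability $1-K/N$ and is otherwise a copy of $J$. Neither $K$ nor the law of $J$ depends on $N$. With $m(s)=K\,\mathbb E|J|^s$, we assume throughout that

$$
K>1,\qquad 0<|J|\le J_*<1,\qquad R^2:=m(2)<1,\qquad \mu:=K\,\mathbb EJ<1. \tag{2}
$$

Here $R$ is the radius of the bulk of the spectrum and $\mu$ locates a possible outlier [14]. Strong net inhibition, $\mu<-1$, is allowed. Since $m$ decreases strictly from $m(0)=K$, there is a unique $\alpha\in(0,2)$ with $m(\alpha)=1$.

We treat two classes of weights, each with a scale $a_N$ and a measure $\nu$.

(a) The variable $\log|J|$ is non-arithmetic, that is, not concentrated on the integer multiples of one number. With $\lambda=-m'(\alpha)$, set

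$$
a_N=\Big(\frac{\log N}{N}\Big)^{1/\alpha},\qquad
\nu(dx)=\frac{dx}{\alpha\lambda^2|x|^{1+\alpha}}\times
\begin{cases}\tfrac12&\text{if }\mathbb P(J<0)>0,\\ 1_{x>0}&\text{otherwise.}\end{cases} \tag{3}
$$

(b) All weights equal $w$, as in the Erdős–Rényi model of Ref. [3]. Let $\ell_N$ be the least integer with $\ell_NK^{\ell_N}\ge N$. Take $N\to\infty$ along a subsequence on which $\ell_NK^{\ell_N}/N\to\rho$, and set

$$
a_N=w^{\ell_N},\qquad \nu=\rho\sum_{k\in\mathbb Z}K^k\delta_{w^k}. \tag{4}
$$

In both cases $|a_N|^{-\alpha}$ is of order $N/\log N$.

Up to any fixed depth, the inputs of finitely many neurons converge to independent Galton–Watson trees with Poisson$(K)$ offspring. Let $p_u$ be the product of the weights between the root and a vertex $u$, with value 1 at the root. Define

$$
V=\sum_u p_u^2,\qquad M^{(r)}=\sum_{u\text{ in generation }r}|p_u|^\alpha .
$$

Conditioning on the first generation gives

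$$
\mathbb EV=\frac1{1-R^2},\qquad \mathbb EV^2=\frac{(\mathbb EV)^2}{1-m(4)},\qquad s_r:=\mathbb E(M^{(r)})^2=\sum_{q=0}^r m(2\alpha)^q. \tag{5}
$$

Since $m(2\alpha)<1$, the mean-one martingale $M^{(r)}$ converges in $L^2$ to a limit $M$.

The derivation first reduces Eq. (1) to a sum over self-avoiding treks. It then shows that the large terms of this sum are conditionally Poisson and that the remaining terms only center it.

We work with an auxiliary matrix $A$ in two versions. The *centered* version is $A_{ik}=W_{ik}-\mu/N$. The *plain* version, used only when $\alpha<1$, is $A=W$. Let $\vartheta<1$ be $\max(J_*,R)$ in the first version and $\max(J_*,R,m(1))$ in the second. For large $N$, the moduli $|A_{ik}|$ are bounded by a constant below one. A monomial in $n_e$ distinct entries of $A$ then has expectation at most $(\vartheta/N)^{n_e}$ in modulus. We also use $\mathbb E|W_{ik}|^s\le1/N$ for $s\ge\alpha$. Throughout, $L=\lceil\log^2N\rceil$, and $C$ denotes constants independent of $N$.

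We draw the entry $(i,k)$ as an edge from $i$ to its input $k$, whether or not the entry vanishes. A *path* is directed and self-avoiding, and may be a single vertex. A *cycle system* is a vertex-disjoint union of directed cycles, loops included. Components, trees, and cycle ranks refer to the underlying undirected multigraph. For a subgraph $\pi$ with $|\pi|$ edges, $A_\pi$ and $W_\pi$ denote the products of the entries on it.

One counting estimate controls most error terms. Fix a bounded set of vertices, called roots. Consider tuples of boundedly many paths and cycle systems, each with at most $2L$ edges, such that every component of their union contains a root or a cycle. If the union has $n_e$ edges and $n_v$ non-root vertices, its *excess* is $g=n_e-n_v$. Each component contributes its cycle rank plus its number of roots minus one, so $g\ge0$. We claim that, for fixed $g_0$,

$$
\sum_{\text{tuples with }g\ge g_0}N^{-n_e}\le L^CN^{-g_0}. \tag{6}
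$$

Call a vertex special if it is a root, is an endpoint of a path, or has degree at least three. Every other vertex has one incoming and one outgoing edge. Components without special vertices are therefore directed cycles. There are at most $N^\ell/\ell$ of length $\ell$, so together they contribute a factor at most $\exp(C\sum_{\ell\le2L}1/\ell)\le L^C$.

In the other components, $\sum(\deg-2)\le2g$, and only boundedly many vertices have degree below two. Hence there are at most $2g+C$ special vertices, joined by at most $3g+C$ directed chains. A chain is specified by its ends, its length, and the members of the tuple that use it. As $g\le CL$, this gives at most $L^{C(g+1)}$ shapes, each with at most $N^{n_v}$ labelings. Summing $L^{C(g+1)}N^{-g}$ proves Eq. (6).

To work with self-avoiding objects, we expand $G=(I-A)^{-1}$ by Cramer's rule:

$$
\Delta:=\det(I-A)=\sum_\gamma(-1)^{\#\gamma}A_\gamma,\qquad
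\Delta\,G_{ik}=\sum_{\pi:\,i\to k}\ \sum_{\gamma\cap\pi=\emptyset}(-1)^{\#\gamma}A_\pi A_\gamma. \tag{7}
$$

Here $\gamma$ is a system of $\#\gamma$ cycles, and disjointness refers to vertices. In either sum, the terms with $\ell$ edges number at most $(\ell+1)N^\ell$ and have distinct edge sets. Their total has $L^1$ norm at most $(\ell+1)\vartheta^\ell$. This follows from orthogonality in the centered version and from the triangle inequality in the plain one. We may therefore restrict $\pi$ and $\gamma$ to at most $2L$ edges. With probability tending to one, the resulting errors are smaller than every power of $N$, simultaneously for all indices. We make this restriction whenever Eq. (6) is applied.

The determinant stays away from zero, by the argument of Refs. [15,16]. The coefficient bound makes $\det(I-zA)$ tight among analytic functions on $|z|<1/\vartheta$. For fixed $\ell$, only pairs of closed walks of excess zero contribute to the limit of $\mathbb E(\operatorname{tr}A^\ell)^2$. Each such walk winds around one cycle whose length divides $\ell$, and the two cycles are equal or disjoint. Since $|N\,\mathbb EA_{ik}^q|\le\vartheta^q+o(1)$ for every $q\ge1$,

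$$
\limsup_N\mathbb E(\operatorname{tr}A^\ell)^2\le2\ell^2\vartheta^{2\ell}.
$$

Now $\log\det(I-zA)=-\sum_\ell z^\ell\operatorname{tr}A^\ell/\ell$ near zero. By Fatou's lemma, the logarithmic series of any subsequential limit converges almost surely on $|z|<1/\vartheta$. The limit thus has no zero there, and $1/\Delta=O_P(1)$.

A *trek* $\tau$ between $i\ne j$ consists of two paths, its legs, that run from $i$ and $j$ to a common *top* and are otherwise disjoint. One leg may be trivial. A *stem* $\sigma$ of $\tau$ is a path that starts at the top and avoids the other vertices of $\tau$. From now on, treks and stems have at most $L$ edges. Define

$$
T_{ij}=\sum_\tau A_\tau V_\tau,\qquad V_\tau=\sum_\sigma A_\sigma^2, \tag{8}
$$

and let $T_{ii}=\sum_\sigma A_\sigma^2$, summed over paths from $i$ with at most $L$ edges.

By Eq. (7), $\Delta^2(GG^{\mathrm T})_{ij}$ is a sum over quadruples $(\pi,\gamma,\pi',\gamma')$ whose paths have a common end. The union $\pi\cup\pi'$ is a tree exactly when it is a trek followed by a doubly traversed stem. Terms whose trek or stem has more than $L$ edges gain a factor $\vartheta^L$ in Eq. (6) and can be dropped.

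If the component containing $i$ and $j$ is a tree, the quadruple occurs with the same coefficient in $\Delta^2T_{ij}$. The difference of the two sums thus involves only quadruples with $g\ge2$, or $g\ge1$ when $i=j$. We apply Eq. (6) to its second moment in the centered version. In the plain version we apply it to the absolute moment of order $\alpha<1$, which is subadditive. The result is

$$
\begin{aligned}
\text{centered:}\quad&\overline{(c_{ij}-T_{ij})^2}=O_P(L^CN^{-2}),\qquad \overline{(c_{ii}-T_{ii})^2}=O_P(L^CN^{-1}),\\
\text{plain:}\quad&|c_{ij}-T_{ij}|^\alpha=O_P(L^CN^{-2}).
\end{aligned} \tag{9}
$$

Bars denote averages over the distinct pairs, or the members, of any deterministic set of $n\ge2$ neurons.

In the centered version we have so far proved Eq. (9) with $GG^{\mathrm T}$ in place of $c$. To restore the mean connection, let $\mathbf 1$ be the all-ones vector, $y=G\mathbf 1$, and $y'=GG^{\mathrm T}\mathbf 1$. The Sherman–Morrison formula gives

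$$
c_{ij}-(GG^{\mathrm T})_{ij}=\frac\kappa N(y_iy_j'+y_i'y_j)+\frac{\kappa^2}{N^2}y_iy_j\sum_ky_k',\qquad
\kappa=\frac{\mu}{1-\mu\,\mathbf 1^{\mathrm T}G\mathbf 1/N}.
$$

By Eq. (6), the truncated sums for $\Delta y_i$ and $\Delta^2y_i'$ have second moments at most $L^C$. In $\Delta\,\mathbf 1^{\mathrm T}G\mathbf 1/N$, the diagonal entries sum to $\sum_\gamma(-1)^{\#\gamma}(1-|\gamma|/N)A_\gamma=\Delta+o_P(1)$. The off-diagonal entries give orthogonal terms with total second moment $O(1/N)$. Hence $\kappa\to\mu/(1-\mu)$, and $I-W$ is invertible with probability tending to one. Averaging the squared correction, with $n\le N$ used for the diagonal, completes Eq. (9).

The stem sums converge to $V$. In the second moment of $\sum_{|\sigma|=\ell}A_\sigma^2$, pairs that form a tree contribute at most $(\ell+1)R^{2\ell}$, and the others at most $L^C/N$. Stems longer than $r$ thus have $L^2$ norm at most $\sum_{\ell>r}\sqrt{\ell+1}\,R^\ell+o(1)$. The sum over the shorter stems has bounded moments of every order. Replacing $A$ by $W$ changes it by $O(1/N)$ in $L^1$ and makes it a function of the depth-$r$ neighborhood.

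It follows that $V_\tau\to V$ in law, together with the first two moments, uniformly in $\tau$. Distinct neighborhoods are asymptotically independent, so for $n\to\infty$ we also have

$$
\overline{T_{ii}}\to\mathbb EV,\qquad \overline{T_{ii}^2}\to\mathbb EV^2\qquad\text{in probability.} \tag{10}
$$

The cancellations between treks come from an exact orthogonality. Let $\tau\ne\tau'$ both join $i$ and $j$, and traverse $\tau$ from $i$ to $j$. Its first edge outside $\tau'$ begins at a vertex of $\tau'$, and its last such edge ends at a different vertex of $\tau'$. One of these two vertices is not the top of $\tau'$, so every stem of $\tau'$ avoids it. Thus some edge of $\tau$ occurs in none of $\tau'$, $V_{\tau'}$, and $V_\tau$.

Let $f_\tau$ be bounded functions of the entries on $\tau$ that vanish if any of these entries is zero. Let $\mathbb E_e$ average over the entry on the edge $e$, and let $Q_\tau=\prod_{e\in\tau}(1-\mathbb E_e)$ be Hoeffding's projection [17]. In the centered version, $Q_\tau W_\tau=A_\tau$. Put

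$$
F=\sum_\tau f_\tau V_\tau,\qquad \hat F=\sum_\tau(Q_\tau f_\tau)V_\tau .
$$

Averaging over the edge just found removes every cross term that contains a projection. Since $V_\tau$ is independent of the entries on $\tau$,

$$
\begin{aligned}
\mathbb E\hat F^2&=\sum_\tau\mathbb E(Q_\tau f_\tau)^2\,\mathbb EV_\tau^2\le C\sum_\tau\mathbb Ef_\tau^2,\\
\mathbb E(F-\hat F)^2&=\sum_{\tau\ne\tau'}\mathbb E[f_\tau f_{\tau'}V_\tau V_{\tau'}]+O(L/N)\sum_\tau\mathbb Ef_\tau^2 .
\end{aligned} \tag{11}
$$

For the last term we used $\|(1-Q_\tau)f_\tau\|_2^2\le\sum_{e\in\tau}\|\mathbb E_ef_\tau\|_2^2$ and $(\mathbb E_ef_\tau)^2\le(K/N)\,\mathbb E_ef_\tau^2$.

We next count treks by their rescaled weight $x_\tau=W_\tau/a_N$. A trek with $\ell$ edges has $\ell+1$ positions for its top. It has at most $N^{\ell-1}$ labelings, and asymptotically that many. With $\Pi_\ell$ a product of $\ell$ independent weights, the intensity of the nonzero $x_\tau$ is therefore bounded by

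$$
\nu_N=\frac1N\sum_{\ell\ge0}(\ell+1)K^\ell\,\mathrm{Law}(\Pi_\ell/a_N).
$$

Tilt the law of $J$ by the factor $K|J|^\alpha$, and let $S_\ell=-\log|\Pi_\ell|$. Then $K^\ell\,\mathbb Ef(\Pi_\ell)=\tilde{\mathbb E}[\mathrm e^{\alpha S_\ell}f(\Pi_\ell)]$. The steps of $S_\ell$ are at least $\log(1/J_*)$. So $\ell\le CS_\ell$, and each unit interval is visited boundedly often. This gives

$$
\nu_N(t<|x|\le2t)\le C\big(1+\log_+(1/t)\big)\,t^{-\alpha},\qquad t>0. \tag{12}
$$

Moreover, $\nu_N\to\nu$ vaguely away from zero. In case (b) this is immediate. In case (a) we use Blackwell's theorem [18]. It states that a possibly delayed renewal process with non-arithmetic steps of finite mean $\lambda$ has, in expectation, $u/\lambda+o(1)$ points in $(t,t+u]$ as $t\to\infty$. The tilted steps have mean $\lambda$. On the range $S_\ell=\log(1/a_N)+O(1)$, the strong law and bounded convergence allow us to replace $\ell+1$ by $\log N/(\alpha\lambda)$. This yields the density of $|x|$ in Eq. (3).

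If negative weights occur, the visits with either given sign of $\Pi_\ell$ form a possibly delayed renewal process with mean step $2\lambda$. Its steps are non-arithmetic, because a span $u$ would confine $\log|J|$ to $(u/2)\mathbb Z$. Each sign therefore receives half the mass.

Fix $\delta>0$ with $\nu(\{\pm\delta\})=0$, and call a trek *large* if $|x_\tau|>\delta$. Let $f$ vanish on $[-\delta,\delta]$, be continuous outside this interval, and satisfy $|f(x)|\le C|x|^\eta$ for some $0\le\eta<\alpha$. For any product $p$ of weights, Eq. (12) and the scaling of $\nu$ give

$$
\int|f(px)|\,d\nu_N\le C|p|^\alpha,\qquad \int f(px)\,d\nu_N\to|p|^\alpha\int f\,d\nu. \tag{13}
$$

Only $\ell\le C\log N$ contributes, so the cutoff $L$ plays no role. If the top is restricted to boundedly many positions, the factor $\ell+1$ is lost and the bound improves by $1/\log N$.

We also need $\sum_{\tau\ne\tau'}\mathbb E[|f(x_\tau)f(x_{\tau'})|V_\tau V_{\tau'}]$, where the two treks may join different fixed pairs. Expand the stems and take the endpoints of the treks as roots. Every term has $g\ge2$. Since $|f(x)|\le C|x|^\alpha$, Eq. (6) bounds the terms with $g\ge3$ by $|a_N|^{-2\alpha}L^CN^{-3}=o(1)$.

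If $g=2$, the treks overlap only in segments attached to their common endpoints, and each has a single private segment, possibly empty. A stem may follow trek edges for a while, but cannot return after leaving them. Outside the treks, the two stems share at most an initial segment. Each edge followed along a trek has squared weight bounded below one, and each new edge costs at most $R^2$ after summation over its label. The stems thus contribute a bounded factor.

Suppose $q$ edges are shared and the private lengths are $\ell$ and $\ell'$. The shared edges can be divided between the ends in at most $q+1$ ways. The tops can be placed in at most $(q+1)^2(\ell+1)(\ell'+1)$ ways. These terms therefore total at most

$$
C(q+1)^3K^q\,\mathbb E\Big(\int|f(\Pi_qx)|\,d\nu_N\Big)^2\le C(q+1)^3\,m(2\alpha)^q. \tag{14}
$$

We can now find the law of the large terms. Take $f(x)=x\,1_{|x|>\delta}$ and $F_{ij}=\sum_\tau f(x_\tau)V_\tau$ for $i<j\le n$, with $n$ fixed. We claim that the $F_{ij}$ converge in law, jointly with the fixed-depth input trees of $1,\dots,n$. Given the infinite trees, the limits are independent with characteristic functions

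$$
\exp\Big(M_iM_j\int_{|x|>\delta}\mathbb E\big(\mathrm e^{\mathrm itxV}-1\big)\,\nu(dx)\Big). \tag{15}
$$

In the proof, *negligible* means tending to zero in probability as first $N\to\infty$ and then $r\to\infty$.

Reveal the rows of $W$ for all vertices reached from $1,\dots,n$ by fewer than $r$ nonzero edges. With probability tending to one, this uncovers $n$ disjoint trees of depth $r$, with vertex set $\mathcal U$. Their law converges in total variation to the Galton–Watson law. Call a trek *regular* if both legs descend their trees to generation $r$ and all its later vertices, including the top, lie outside $\mathcal U$. Its later edges, which we call *free*, lie in unrevealed rows.

Sum Eq. (13) over the two vertices in generation $r$. This shows that the conditional intensity of regular large treks converges to $M_i^{(r)}M_j^{(r)}\nu$ on $|x|>\delta$. The prefactor has mean one, while the expected number of all large treks is at most $\nu(|x|>\delta)+o(1)$. By Fatou's lemma, the expected number of irregular large treks tends to zero.

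For $k\notin\mathcal U$, let $U_k=\min(r,\sum_\sigma W_\sigma^2)$, summed over paths from $k$ that have at most $r$ edges and avoid $\mathcal U$. Let $h$ be $f$ clipped to $[-r,r]$, and put

$$
H=\sum_{i<j}t_{ij}\sum_{\tau\text{ regular}}h(x_\tau)\,U_{\mathrm{top}(\tau)} .
$$

Given a regular trek, the depth-$r$ neighborhood of its top meets $\mathcal U$ or the rest of the trek with vanishing probability. The number and the sizes of the large $x_\tau$ are tight. The estimate on long stems then shows that $\sum t_{ij}F_{ij}-H$ is negligible.

Let $\phi(s)$ be the expectation of $\mathrm e^{\mathrm isH}$ given the revealed rows. We evaluate $\phi'$ by inserting one trek, as in the Stein–Chen method [19]. In $\phi'(s)$, the term of a trek $\tau$ with top $k$ vanishes unless its free entries are nonzero. Conditioning on this event is the same as overwriting these entries of an unconditioned $W$ by fresh weights. The sum over $\tau$ becomes an integral against the intensity of regular large treks. In this integral, the vertices of $\tau$ outside $\mathcal U$ are uniformly random and independent of $W$.

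Overwriting leaves $U_k$ unchanged and adds exactly $t_{ij}h(x_\tau)U_k$ to $H$, unless one of the following occurs:

1. An overwritten entry was already nonzero.
2. One of the random vertices lies in the depth-$r$ neighborhood of the top of an existing regular large trek, or one other than $k$ lies in that of $k$.
3. A second regular large trek is created.

The first two events have vanishing probability, since $\tau$ has at most $L$ edges and the total size of these neighborhoods is tight. In the third event, two large treks share a free edge, which forces $g\ge3$ or $q>r$. By Eq. (14), applied to the indicator of $|x|>\delta$, its expected mass is at most $C\sum_{q>r}(q+1)^3m(2\alpha)^q+o(1)$. This remains negligible after multiplication by $|h|U_k\le r^2$.

Finally, $k$ is uniform, and the empirical law of the $U_k$ converges in probability to that of $U=\min(r,\sum p_u^2)$, where the sum runs over generations $0,\dots,r$. Hence $\phi'=\Psi'\phi$ up to an error that is negligible uniformly on $[0,1]$, with

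$$
\Psi(s)=\sum_{i<j}M_i^{(r)}M_j^{(r)}\int\mathbb E\big(\mathrm e^{\mathrm ist_{ij}h(x)U}-1\big)\,\nu(dx).
$$

The mean of $\sup_s|\Psi(s)|$ is bounded uniformly in $r$. Integrating, $\phi(1)-\mathrm e^{\Psi(1)}$ is negligible, and $r\to\infty$ proves Eq. (15).

For $\alpha>1$, the large terms enter $T_{ij}/a_N$ as $\hat F$ rather than $F$, and we must identify the difference. Let $b=\mathbb EV\int f\,d\nu$. Let $Y=\sum|W_\pi W_{\pi'}|^\alpha$, summed over paths of length $r$ from $i$ and from $j$. With probability tending to one, $Y=M_i^{(r)}M_j^{(r)}$, and $\mathbb EY^2\to s_r^2$. We need three further moments.

First, consider the second line of Eq. (11). Its last term is $O(L/(Na_N)^2)=o(1)$. In its double sum, Eq. (14) allows us to take the limit at fixed lengths of the two shared segments. Unless both tops are interior to the private segments, a factor $\log N$ is lost. If both are interior, the stems are disjoint and contribute $(\mathbb EV)^2+o(1)$. Equation (13) then gives

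$$
\mathbb E(F-\hat F)^2\to b^2\sum_q(q+1)\,m(2\alpha)^q=b^2s_\infty^2 .
$$

Second, in $\mathbb E[FY]$ the terms with $g\ge2$ total at most $|a_N|^{-\alpha}L^CN^{-2}=o(1)$. The other terms are trees, and those with the top within $r$ edges of an endpoint lose a factor $\log N$. In the rest, each path of $Y$ follows the trek for some $q\le r$ edges and then leaves it. By Eq. (13), this contributes a factor $m(2\alpha)^q\,m(\alpha)^{r-q}=m(2\alpha)^q$. Thus $\mathbb E[FY]\to b\,s_r^2$.

Third, $\mathbb E[\hat FY]\to0$. Each term of $Y$ involves at most $2r$ entries, so the projection removes every longer trek. For the shorter treks, $\mathbb E|Q_\tau f_\tau|\le4^r(K/N)^{|\tau|}/|a_N|$, and the mean of $V_\tau Y$ given the entries on $\tau$ is bounded. They total $O(1/(N|a_N|))=o(1)$.

Combining these limits,

$$
\mathbb E(F-\hat F-bY)^2\to b^2(s_\infty^2-s_r^2), \tag{16}
$$

which vanishes as $r\to\infty$. In the limit, the projection therefore subtracts $bM_iM_j$.

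It remains to remove the small treks. For $\alpha<1$, their contribution to the plain version of $T_{ij}/a_N$ has $L^1$ norm at most $C\int_{|x|\le\delta}|x|\,d\nu_N$. For $\alpha>1$, Eq. (11) bounds their second moment in the centered version by $C\int_{|x|\le\delta}x^2\,d\nu_N$. By Eq. (12), both bounds vanish with $\delta$, uniformly in $N$. In both cases Eq. (9) gives $c_{ij}-T_{ij}=o_P(|a_N|)$. Letting $\delta\to0$ in Eqs. (15) and (16) proves the joint convergence in the following theorem. Its last assertion follows from Chebyshev's inequality, since the neurons are exchangeable and $X_{12}$ and $X_{34}$ are independent.

**Theorem 1.** *Assume Eq. (2), $\alpha\ne1$, and case (a) or (b). For fixed $n$, the variables $c_{ij}/a_N$, $i<j\le n$, converge jointly in law to variables $X_{ij}$. Given independent copies $M_1,\dots,M_n$ of $M$, the $X_{ij}$ are independent, with characteristic functions $\exp(M_iM_j\psi(t))$, where*

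$$
\psi(t)=\int\mathbb E\big(\mathrm e^{\mathrm itxV}-1-1_{\alpha>1}\,\mathrm itxV\big)\,\nu(dx). \tag{17}
$$

*The histogram $\frac1{N(N-1)}\sum_{i\ne j}\delta_{c_{ij}/a_N}$ of a single network converges weakly, in probability, to the law of $X_{12}$.*

In case (a) with some inhibitory weights, the integral in Eq. (17) is elementary and gives

$$
X_{ij}=(\beta M_iM_j)^{1/\alpha}Z_{ij},\qquad
\beta=\frac{\pi\,\mathbb EV^\alpha}{2\alpha\lambda^2\,\Gamma(1+\alpha)\sin(\pi\alpha/2)}. \tag{18}
$$

The $Z_{ij}$ are independent of each other and of the $M_i$, with characteristic function $\mathrm e^{-|t|^\alpha}$. The law is symmetric even if every synapse is inhibitory. Purely excitatory weights force $\alpha<1$ and give a one-sided stable law instead. In case (b), the exponent is semistable: $\psi(wt)=\psi(t)/K$.

Each factor has a structural origin. The variables $M_i$ and $M_j$ measure the input trees of the two neurons, and $V$ is the auto-covariance of their shared source. The logarithm in $a_N$ counts the positions that this source can take along a chain.

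The index depends on neither the network size nor the noise level. Jensen's inequality and $|J|\le J_*$ give

$$
K^{1-2/\alpha}\le R^2\le J_*^{\,2-\alpha}, \tag{19}
$$

with equality on the left for identical weights. For fixed $K$ and $J_*$, we therefore have $\alpha\to2$ exactly when $R\to1$. For example, identical inhibitory weights with $K=10$ give $\alpha\approx1.25$ at $R=0.5$ and $\alpha\approx1.83$ at $R=0.9$. In these networks, a heavier tail indicates a greater distance from criticality.

We finally turn to the variance $\overline{\delta c_{ij}^2}$ across the pairs of $n$ recorded neurons, using the centered version for every $\alpha$. We have $\mathbb ET_{ij}=0$, and Eq. (11) gives

$$
N\,\mathbb ET_{ij}^2\to\mathbb EV^2\sum_{\ell\ge1}(\ell+1)R^{2\ell}=\mathbb EV^2\big[(1-R^2)^{-2}-1\big].
$$

Consider $T_{ij}^q$ and $T_{kl}^q$ for $q=1,2$, with $s$ distinct indices among $i,j,k,l$. Two of their monomials are independent unless they share an edge, and then $g\ge s-1$. By Eq. (6), their covariance is at most $L^CN^{1-s}$ in modulus. Such index choices make up a fraction $O(n^{s-4})$ of all choices, so $\overline{T_{ij}^q}$ has variance at most $L^C/(n^2N)$. This is $o(N^{-2})$ if $n\ge N^{1/2+\epsilon}$.

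If instead $n=o(\sqrt N)$, split $T_{ij}$ at a fixed trek length $r$. The longer treks contribute at most $C\sum_{\ell>r}(\ell+1)R^{2\ell}$ to $N\,\mathbb ET_{ij}^2$. The shorter ones form $\hat F$ for $f_\tau=W_\tau1_{|\tau|\le r}$, and Eqs. (6) and (11) give $\mathbb E(F-\hat F)^2\le L^CN^{-2}$. The expected number of short treks with nonzero weight between recorded neurons is $O(n^2/N)$. With probability tending to one, $F$ thus vanishes for every recorded pair. Letting $r\to\infty$ shows that $N\,\overline{T_{ij}^2}\to0$. Together with Eqs. (9) and (10), this proves the second result.

**Theorem 2.** *Assume Eq. (2), and record $n\to\infty$ neurons chosen independently of $W$. Then, in probability, $\overline{c_{ii}}\to\mathbb EV$, $\overline{c_{ii}^2}\to\mathbb EV^2$, and*

$$
\frac{N\,\overline{\delta c_{ij}^2}}{\overline{c_{ii}^2}}\to
\begin{cases}0&\text{if }n=o(\sqrt N),\\ (1-R^2)^{-2}-1&\text{if }n\ge N^{1/2+\epsilon}\text{ for a fixed }\epsilon>0.\end{cases} \tag{20}
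$$

The estimate proposed in Ref. [3] is

$$
\hat R^2=1-\Big(1+N\,\overline{\delta c_{ij}^2}\big/\big(\overline{c_{ii}}\big)^2\Big)^{-1/2}.
$$

In a sparse network with $n=o(\sqrt N)$, it tends to zero for every fixed $R<1$, because the sample misses the closely connected pairs that carry the variance. For $n\ge N^{1/2+\epsilon}$, it overestimates $R$, since Eq. (5) inflates the ratio by $1/(1-m(4))$. Normalizing by $\overline{c_{ii}^2}$ instead of $(\overline{c_{ii}})^2$ makes it consistent. This correction parallels the mean-field expression for heterogeneous networks [5], and it disappears for individually weak synapses, where $m(4)\to0$.

Both theorems are limits at fixed $K$, in which typical treks are long. They do not decide the operating point of cortex, where $K$ is large and treks are short. Theorem 1 also leaves open the boundary case $\alpha=1$ and arithmetic weight distributions other than a single value. The natural next steps are the crossover as $K$ grows with $N$, and networks obeying Dale's law, in which the signs of a neuron's outgoing synapses are no longer independent.

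&nbsp;

[1] A. Renart et al., Science **327**, 587 (2010).

[2] T. Tetzlaff, M. Helias, G. T. Einevoll, and M. Diesmann, PLoS Comput. Biol. **8**, e1002596 (2012).

[3] D. Dahmen, M. Diesmann, and M. Helias, *Distributions of covariances as a window into the operational regime of neuronal networks*, arXiv preprint (2016).

[4] D. Dahmen, S. Grün, M. Diesmann, and M. Helias, Proc. Natl. Acad. Sci. USA **116**, 13051 (2019).

[5] M. Layer, M. Helias, and D. Dahmen, PRX Life **2**, 013013 (2024).

[6] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

[7] D. G. Clark, arXiv:2604.23489.

[8] V. Pernice, B. Staude, S. Cardanobile, and S. Rotter, PLoS Comput. Biol. **7**, e1002059 (2011).

[9] S. Sullivant, K. Talaska, and J. Draisma, Ann. Statist. **38**, 1665 (2010).

[10] B. Barzel and A.-L. Barabási, Nat. Phys. **9**, 673 (2013).

[11] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, Ann. Probab. **45**, 2568 (2017).

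[12] F. Daly, M. Schulte, and S. Shneer, arXiv:2308.12149.

[13] R. Durrett and T. M. Liggett, Z. Wahrsch. Verw. Gebiete **64**, 275 (1983).

[14] I. Neri and F. L. Metz, Phys. Rev. Research **2**, 033313 (2020).

[15] C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

[16] S. Coste, arXiv:2106.00593.

[17] W. Hoeffding, Ann. Math. Statist. **19**, 293 (1948).

[18] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II (Wiley, 1971), Chap. XI.

[19] L. H. Y. Chen, Ann. Probab. **3**, 534 (1975).
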